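# Square-Root and Logarithmic Laws for Peak-Constrained Vector Dirty Paper Channels with a Discrete State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chaaban showed that a scalar peak-constrained dirty paper channel (DPC) with an evenly spaced state supports rates close to the state-free capacity $\mathsf C_0$. This paper determines how far that conclusion extends to a vector input, with Gaussian noise and a finitely supported state. Under per-emitter peak constraints, at least $(1-\pi/8)\mathsf C_0$ is achievable for every channel matrix and every state. Under other peak constraints, almost all of the capacity can be lost, whatever the code. As $\mathsf C_0\to\infty$, the smallest capacity over all dimensions, states, and compact convex constraint sets is $(\kappa+o(1))\sqrt{2\mathsf C_0}$ nats, where $\kappa\in(0.42,0.88)$ is the value of a scalar variational problem. A total peak intensity constraint is asymptotically extremal. Without convexity, the smallest capacity is $\log \mathsf C_0+O(1)$, and this is attained by allowing one active emitter at a time. The extremal examples have dimension exponential in $\mathsf C_0$ and a state on a fine, wide grid. Upper bounds of order $\sqrt{\mathsf C_0}$ and $\log\mathsf C_0$ also hold for these examples at any fixed grid spacing, provided that the number of state levels is at least the dimension.

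## I. Introduction

An optical transmitter that drives several emitters or colors creates much of the interference at its own receivers. Each link is then a dirty paper channel (DPC), whose additive state is known to the encoder only. With Gaussian noise and a power constraint, such a state costs nothing. Costa proved this for a Gaussian state [1], and it remains true for arbitrary states [2], [3].

Optical emitters are limited in peak intensity, so Costa's theorem does not apply to them. Zhang and Chaaban [4] studied the scalar DPC with input in $[0,\mathsf A]$ and a state on an evenly spaced grid. Their precoders come within a small gap of the state-free capacity, and the gap vanishes at high signal-to-noise ratio. Their converse is the state-free bound, and they named vector inputs and general states as directions for further study. *Can better precoding keep the vector DPC close to its state-free capacity?*

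The closest negative result is that of Cohen and Zamir [5]. They built a discrete DPC that loses almost all of its capacity, by choosing a highly non-Gaussian noise supported on a difference set. Positive results for general noise assume that a Gaussian input is allowed [6]. For Gaussian noise and a fixed Gaussian state, Liu and Viswanath [7] showed that opportunistic pulse position modulation (PPM) attains the state-free capacity per unit energy. We know of no earlier example in which a known state destroys almost all of the capacity of a channel with additive Gaussian noise.

In this paper, we show that two natural optical constraints give such examples, and that they are asymptotically the worst possible. Under a total peak intensity constraint, the capacity can fall from $\mathsf C_0$ to order $\sqrt{\mathsf C_0}$. With one active emitter at a time, it can fall to about $\log\mathsf C_0$. Both examples need many dimensions and a strong state, which can be taken evenly spaced and uniform as in [4]. We then propose three precoding schemes. The first matches the logarithmic bound for all compact constraint sets, up to an additive constant. The second matches the square-root bound for all convex sets, including the leading constant. The third retains more than 60% of $\mathsf C_0$ under per-emitter constraints.

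Sec. II defines the channel, and Sec. III gives the state-free benchmark. Sec. IV states the upper bounds and Sec. V the precoding schemes. Sec. VI combines them, and Sec. VII concludes. The longer proofs are in the appendices.

*Notations:* Logarithms are natural, and $[x]^+=\max\{0,x\}$. We write $\mathsf I$, $\mathsf H$, $\mathsf h$, and $\mathsf J$ for mutual information, entropy, differential entropy, and the trace of the Fisher information matrix. The unit vectors are $e_i$, and $V_i^j=(V_i,\dots,V_j)$. The standard Gaussian density and distribution function are $\phi$ and $\Phi$. We often use Gibbs' inequality
$$\mathsf h(V)+\mathbb E[\log f(V)]\le\log\int f \tag{1}$$
and its discrete version. Equality holds when the density of $V$ is proportional to $f$.

## II. The Vector Discrete-State Dirty Paper Channel: Motivation and Model

### A. Peak Constraints for a Vector Input

The interval $[0,\mathsf A]$ has three common vector counterparts:
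$$\begin{aligned}
\mathcal B_{\mathbf H,\mathsf A}&=\{\mathbf Hx: x\in[0,\mathsf A]^{n_t}\},\qquad \mathbf H\in\mathbb R^{n\times n_t},\\
\mathcal T_{n,\mathsf A}&=\{x\in[0,\infty)^n: x_1+\dots+x_n\le \mathsf A\},\\
\mathcal P_{n,\mathsf A}&=\{xe_i: 0\le x\le \mathsf A,\ 1\le i\le n\}.
\end{aligned}$$
The first limits each of $n_t$ emitters separately and includes the channel matrix. The second limits the total intensity of $n$ colors. The third allows one active emitter or time slot, as in spatial modulation and PPM.

### B. The Vector Dirty Paper Channel

**Definition 1.** For a nonempty compact set $\mathcal K\subset\mathbb R^n$, the vector discrete-state DPC is the memoryless channel
$$Y=X+S+Z,\qquad X\in\mathcal K,\quad Z\sim\mathcal N(0,\mathbf I_n). \tag{2}$$
The state $S$ has finite support, is i.i.d. over time, and is known noncausally at the encoder. In the *grid state* with parameters $(\delta,\mathsf N)$, the coordinates of $S$ are independent and uniform on $\{0,\delta,\dots,(\mathsf N-1)\delta\}$.

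Let $\mathsf C(\mathcal K;\delta,\mathsf N)$ be the capacity with the grid state, and let $\mathsf C_0(\mathcal K)$ be the capacity with $S=0$. Let $\mathsf C_*(\mathcal K)$ be the infimum of the capacity over all finitely supported states.

By the Gelfand–Pinsker (GP) theorem [8, Theorem 7.3], the capacity of (2) is the supremum of $\mathsf I(U;Y)-\mathsf I(U;S)$ over $P_{U,X|S}$. By the usual quantization argument, finite-valued and Euclidean $U$ give the same supremum.

Call $(V,X)$ *admissible* if $V$ is bounded with finite differential entropy, $X\in\mathcal K$, and $(V,X)$ is independent of $Z$. The variables $V$ and $X$ may be dependent. Define
$$\mathsf R(V,X)=\mathsf h(V)-\mathsf h(V+X+Z).$$
The next theorem adapts the strong-interference formula of [5] to (2).

**Theorem 1.** *We have $\mathsf C_*(\mathcal K)=\sup\mathsf R(V,X)$, where the supremum is over admissible pairs. Moreover,*
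$$0\le \mathsf C(\mathcal K;\delta,\mathsf N)-\mathsf C_*(\mathcal K)\le\frac{n\delta^2}{24}+n\log\Bigl(1+\frac{\operatorname{diam}\mathcal K+5}{\mathsf N\delta}\Bigr).$$
*If $\Pi$ is an orthogonal projection and $\Pi\mathcal K$ is regarded as a subset of its range, then $\mathsf C_*(\mathcal K)\ge\mathsf C_*(\Pi\mathcal K)$.*

*Proof:* See Appendix A. ∎

Thus, fine and wide grid states approach the worst case. Our objective is to compare $\mathsf C_*$ with $\mathsf C_0$.

## III. Benchmark: The State-Free Capacity

The following standard estimate for orthogonal signaling is our benchmark.

**Theorem 2.** *If $n\ge e^{\mathsf A^2/2}$, then*
$$\frac{\mathsf A^2}{2}-\frac{\mathsf A}{\sqrt{2\pi}}-\log2\le\mathsf C_0(\mathcal P_{n,\mathsf A})\le\mathsf C_0(\mathcal T_{n,\mathsf A})\le\frac{\mathsf A^2}{2}.$$

*Proof:* The last two inequalities follow from $\mathcal P_{n,\mathsf A}\subseteq\mathcal T_{n,\mathsf A}$ and $\mathsf I(X;X+Z)\le\mathbb E\|X\|^2/2$. For the first, let $X$ be uniform on $\{\mathsf Ae_i\}$ and put $\Lambda_i=e^{\mathsf AY_i-\mathsf A^2/2}$. By symmetry we may condition on $X=\mathsf Ae_1$, under which $\mathbb E\Lambda_i=1$ for $i>1$. Jensen's inequality gives
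$$\mathsf I(X;Y)=\frac{\mathsf A^2}{2}-\mathbb E\log\frac{\sum_i\Lambda_i}{n}\ge\frac{\mathsf A^2}{2}-\mathbb E\log\Bigl(1+\frac{\Lambda_1}{n}\Bigr).$$
Finally, $\Lambda_1/n\le e^{\mathsf AZ_1}$ and $\log(1+e^x)\le\log2+[x]^+$. ∎

## IV. Capacity Upper Bounds

### A. A Fixed Grid

We first keep the spacing fixed, as in the simulations of [4].

**Theorem 3.** *Let $m=\lfloor\mathsf A/\delta\rfloor$ and $\epsilon=\operatorname{erfc}(\delta/2)$. For all $n,\mathsf N\ge1$ and $\mathsf A,\delta>0$,*
$$\begin{aligned}
\mathsf C(\mathcal T_{n,\mathsf A};\delta,\mathsf N)&\le\delta\mathsf A+m\log\frac{24}{\epsilon}+\frac{2n}{\mathsf N}\log 2,\\
\mathsf C(\mathcal P_{n,\mathsf A};\delta,\mathsf N)&\le\delta^2+2\log\Bigl(1+m\sqrt{8/\epsilon}\Bigr)+\log\Bigl(1+m+\frac{2mn}{\mathsf N}\Bigr).
\end{aligned}$$

*Proof:* See Appendix B. ∎

For fixed $\delta$ and $\mathsf N\ge n\ge e^{\mathsf A^2/2}$, these capacities are $O(\mathsf A)$ and $O(\log\mathsf A)$ as $\mathsf A\to\infty$. The benchmark is about $\mathsf A^2/2$ in both cases. The second bound also has the right dependence on the strength of the state.

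**Corollary 1.** *Fix $\delta$ and let $\mathsf A=\sqrt{3\log n}$. As $n\to\infty$, uniformly in $\mathsf N\ge1$,*
$$\mathsf C(\mathcal P_{n,\mathsf A};\delta,\mathsf N)=\Bigl[\log\frac n{\mathsf N}\Bigr]^++O(\log\log n).$$

*Proof:* The upper bound follows from Theorem 3. For the lower bound, we use the opportunistic PPM of [7]. Form $M=\lfloor n/\lceil\mathsf N\log n\rceil\rfloor$ disjoint groups of $\lceil\mathsf N\log n\rceil$ coordinates. The claim is trivial if $M\le1$.

Let $U$ be a uniform group index, independent of $S$. Send a pulse of height $\mathsf A$ on a coordinate of group $U$ whose state is at the top level. Such a coordinate is missing with probability at most $1/n$. Otherwise, it has the largest output unless its noise is below $-0.1\mathsf A$ or some other noise exceeds $0.9\mathsf A$. The error probability is therefore at most $n^{-1}+n^{-0.015}+n^{-0.215}$. Fano's inequality gives $\mathsf I(U;Y)\ge\log M-O(1)$. ∎

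To leading order, a known state with $\mathsf N$ levels thus divides the number of usable pulse positions by $\mathsf N$.

### B. The Worst State

Define
$$\kappa=\sup\frac{\mathsf h(V)-\mathsf h(V+X+Z)}{\mathbb E[X]}, \tag{3}$$
where the supremum is over scalar admissible pairs with $X\ge0$ bounded and $\mathbb E[X]>0$. This is a rate per unit intensity.

**Theorem 4.** *We have $0.42<\kappa\le\sqrt{4\log2-2}<0.88$. For all $n$ and $\mathsf A$,*
$$\mathsf C_*(\mathcal T_{n,\mathsf A})\le\kappa\mathsf A,\qquad \mathsf C_*(\mathcal P_{n,\mathsf A})\le2\log\Bigl(1+\frac{\mathsf A}{\sqrt2}\Bigr).$$

*Proof:* See Appendix C. ∎

**Remark 1.** Neither bound depends on $n$. This does not conflict with [7], where the state distribution is held fixed while the number of positions grows.

## V. Proposed Precoding Schemes

Each scheme is a choice of an admissible pair $(V,X)$, taken independent of $S$. The transmitter and receiver use GP binning with $U=S-V$. This achieves $\mathsf R(V,X)$ for every state (Appendix A).

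Schemes 1 and 2 share a coordinate system. Translate $\mathcal K$ so that it contains $x_0=0$. Successively choose $x_j\in\mathcal K$ farthest from the span of $x_0,\dots,x_{j-1}$, and call this distance $d_j$. Then $d_1\ge d_2\ge\cdots$, and $d_j=0$ for $j>n$.

In the resulting Gram–Schmidt basis, the $j$th coordinate of $x_j$ is $d_j$ and its later coordinates vanish. For every point of $\mathcal K$, the coordinates from the $j$th onward have norm at most $d_j$. If $\Pi_k$ is the projection onto the first $k$ coordinates, it follows that
$$\mathsf C_0(\mathcal K)\le\mathsf C_0(\Pi_k\mathcal K)+d_{k+1}^2/2. \tag{4}$$

### A. Proposed Precoding Scheme 1: Arbitrary Sets

Take $M$ points of $\Pi_k\mathcal K$ at mutual $\ell_\infty$-distance at least $d$, and let $X$ be uniform on them. Independently, let $W$ have density $\prod_{i=1}^k\frac2d\sin^2(\pi w_i/d)$ on $[0,d]^k$. Set $V=W-X$.

**Theorem 5.** *Every compact $\mathcal K$ satisfies $\mathsf C_*(\mathcal K)\ge\log\mathsf C_0(\mathcal K)-\log34$.*

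*Proof:* See Appendix D. ∎

### B. Proposed Precoding Scheme 2: Convex Sets

Fix a scalar pair $(V,X)$ as in (3), with $0\le X\le b$, and fix $\gamma>\mathbb E[X]$. Let $k$ be the largest index with $d_k\ge\gamma k$, or $k=0$ if there is none. From independent copies $(V_j,X_j)$, $j\le k$, form
$$X_j'=X_j\,\mathbf 1\Bigl\{\sum_{l>j}X_l\le\gamma k-b\Bigr\},\qquad \hat X=\sum_{j=1}^k\frac{X_j'}{d_j}x_j,\qquad \hat V=V_1^k+X'-\hat X. \tag{5}$$
The scheme uses $(\hat V,\hat X)$. It treats the leakage from later coordinates into earlier ones as additional known interference, as in triangular precoding [9].

**Theorem 6.** *For every $\eta>0$ there is $c_\eta$ with the following property. Every compact convex $\mathcal K$, in any dimension, with $\mathsf C_0(\mathcal K)\ge c_\eta$ satisfies*
$$\mathsf C_*(\mathcal K)\ge(\kappa-\eta)\sqrt{2\mathsf C_0(\mathcal K)}.$$

*Proof:* See Appendix E. ∎

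### C. Proposed Precoding Scheme 3: Per-Emitter Constraints

Let $q$ be a centered Gaussian density. Let $V$ have density proportional to $\max_{x\in\mathcal K}q(v+x)$ on a large ball, and let $X$ be the maximizer.

**Theorem 7.** *For every $\mathbf H$ and $\mathsf A$,*
$$\mathsf C_*(\mathcal B_{\mathbf H,\mathsf A})\ge\Bigl(1-\frac\pi8\Bigr)\mathsf C_0(\mathcal B_{\mathbf H,\mathsf A}).$$

*Proof:* See Appendix F. ∎

## VI. The Two Laws and Numerical Results

Let $\Gamma(c)$ be the infimum of $\mathsf C_*(\mathcal K)$ over all dimensions and all compact $\mathcal K$ with $\mathsf C_0(\mathcal K)\ge c$. Let $\Gamma_{\rm conv}(c)$ be the same infimum over convex sets.

**Theorem 8.** *For every $c>0$,*
$$\log c-\log34\le\Gamma(c)\le2\log\bigl(\sqrt c+1+\sqrt2\bigr).$$
*Moreover,*
$$\lim_{c\to\infty}\frac{\Gamma_{\rm conv}(c)}{\sqrt{2c}}=\kappa.$$

*Proof:* The lower bounds are Theorems 5 and 6. For the upper bounds, take $\mathsf A=\sqrt{2c}+2$ and $n\ge e^{\mathsf A^2/2}$. By Theorem 2, both $\mathcal P_{n,\mathsf A}$ and $\mathcal T_{n,\mathsf A}$ have $\mathsf C_0\ge c$. Now apply Theorem 4. ∎

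Table I evaluates Theorems 2 and 4. With about 3000 pulse positions and $\mathsf A=4$, the worst state already removes more than half of the capacity.

**Table I.** Capacity bounds in nats.

| $\mathsf A$ | $n$ | $\mathsf C_0$ (both sets) | $\mathsf C_*(\mathcal T_{n,\mathsf A})$ | $\mathsf C_*(\mathcal P_{n,\mathsf A})$ |
|---|---|---|---|---|
| 4 | $\ge2981$ | $\ge5.71$ | $\le3.52$ | $\le2.69$ |
| 5 | $\ge2.7\times10^5$ | $\ge9.81$ | $\le4.40$ | $\le3.03$ |
| 6 | $\ge6.6\times10^7$ | $\ge14.91$ | $\le5.28$ | $\le3.32$ |

## VII. Conclusions

The small gap to the state-free capacity found in [4] does not extend to general vector peak constraints. Per-emitter constraints keep a constant fraction of $\mathsf C_0$. In the worst case over dimensions and states, convex constraints keep only $(\kappa+o(1))\sqrt{2\mathsf C_0}$, and arbitrary constraints only $\log\mathsf C_0+O(1)$.

We have not determined the numerical value of $\kappa$, the additive constant in the logarithmic law, or the worst loss in a given dimension. Our converses concern a single link with a prescribed state. They do not bound a broadcast channel, in which the state is itself designed.

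## Appendix A: Proof of Theorem 1

Let $D=\sup\mathsf R(V,X)$. For an admissible pair independent of $S$, put $U=S-V$. Then $\mathsf h(U|S)=\mathsf h(V)$ and $\mathsf h(U|Y)\le\mathsf h(Y-U)=\mathsf h(V+X+Z)$. Hence $\mathsf I(U;Y)-\mathsf I(U;S)\ge\mathsf R(V,X)$, and $\mathsf C_*\ge D$.

For the converse, take the grid state and a finite-valued $U$. Let $\Theta$ be uniform on $[0,\delta)^n$ and independent of everything else. The variable $V=S+\Theta$ is uniform on $[0,\mathsf N\delta)^n$, and $\mathsf I(U;V)=\mathsf I(U;S)$. Thus
$$\begin{aligned}
\mathsf I(U;Y)-\mathsf I(U;S)={}&[\mathsf h(Y)-n\log(\mathsf N\delta)]+[\mathsf h(V|U)-\mathsf h(Y+\Theta|U)]\\&+[\mathsf h(Y+\Theta|U)-\mathsf h(Y|U)].
\end{aligned}$$
McKellips' bound [10] states that $\mathsf h(W+Z)\le\log(\ell+\sqrt{2\pi e})$ for a scalar $W$, independent of $Z$ and confined to an interval of length $\ell$. Applied to each coordinate, it bounds the first bracket by the logarithmic term in the theorem. The second bracket is at most $D$, since $(V,X)$ is admissible given $U$. The third equals $\mathsf I(\Theta;Y+\Theta|U)\le\mathsf I(\Theta;\Theta+Z)\le n\delta^2/24$. Letting $\mathsf N\to\infty$ and then $\delta\to0$ gives $\mathsf C_*\le D$.

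Finally, let $(V,X)$ be admissible for $\Pi\mathcal K$. Lift $X$ measurably to $\mathcal K$, and complete $V$ with independent coordinates uniform on $[0,\ell]$. By subadditivity and McKellips' bound, $\mathsf R$ decreases by at most $n\log(1+(\operatorname{diam}\mathcal K+5)/\ell)$. Let $\ell\to\infty$. ∎

## Appendix B: Proof of Theorem 3

We start with a differential inequality of the type used by Nash [11].

**Lemma 1.** *Let $r$ be differentiable and nonincreasing on $(0,t_0]$, with $r\le2\log(1+\sqrt{-cr'})$ for some $c\ge0$. Then $r(t_0)\le2\log(1+\sqrt{c/t_0})$.*

*Proof:* We may assume $r(t_0)>0$. Then $y=e^{r/2}-1$ is positive and $-cr'\ge y^2$. Hence $(y^{-2})'=-(1+y)r'/y^3\ge1/c$, which gives $y(t_0)^{-2}\ge t_0/c$. ∎

**Lemma 2.** *Let $V\in\mathbb Z_{2\mathsf N}^n$ and $L\in\mathbb Z^n$ be jointly distributed, with $\|L\|_1\le m$, and let $W=V+L$. Let $T_i=W_i+E_iB_i$, where $E_i\sim{\rm Bern}(\epsilon)$ and $B_i\sim{\rm Bern}(1/2)$ are independent of each other and of $(V,L)$. Additions are modulo $2\mathsf N$. Then:*

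1. *$\mathsf H(V)-\mathsf H(T|E)\le m\log(6/\epsilon)$.*
2. *If $L$ has at most one nonzero coordinate, $\mathsf H(V)-\mathsf H(T|E)\le2\log(1+m\sqrt{8/\epsilon})$.*

*Proof:* For a probability mass function $g$, put
$$\mathcal E_i(g)=\sum_s\bigl(\sqrt{g(s+e_i)}-\sqrt{g(s)}\bigr)^2.$$
If $W\sim g$, the entropy gained by adding $B_ie_i$ is the average divergence of $g$ and its shift from their mean. Since $D(p\|q)\ge\|\sqrt p-\sqrt q\|_2^2$, the triangle inequality gives
$$\mathsf H(W+B_ie_i)-\mathsf H(W)\ge\mathcal E_i(g)/4. \tag{6}$$

*Part 1.* First let $n=1$, $W\sim g$, and $\tau=\epsilon/6$. For $l\ge0$, telescoping gives
$$\tau^lg(s\pm l)\le g(s)+\sum_{j\ge0}\tau^j\bigl[\tau g(s\pm(j+1))-g(s\pm j)\bigr]^+.$$
For $a,b\ge0$ we also have
$$[\tau a-b]^++[\tau b-a]^+\le\frac{\tau}{1-\tau}(\sqrt a-\sqrt b)^2.$$
Indeed, at most one term on the left is nonzero, and $\tau(\sqrt a-\sqrt b)^2-(1-\tau)(\tau a-b)=(\tau\sqrt a-\sqrt b)^2$. Therefore
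$$\sum_s\max_{l\in\mathbb Z}\tau^{|l|}g(s+l)\le1+\frac{\tau}{(1-\tau)^2}\mathcal E_1(g)\le1+\frac\epsilon4\mathcal E_1(g).$$
By (1) and (6),
$$\mathsf H(V)-\mathsf H(W)+\mathbb E|L|\log\tau\le\frac\epsilon4\mathcal E_1(g)\le\mathsf H(T|E)-\mathsf H(W).$$
Thus $\mathsf H(V)-\mathsf H(T|E)\le\mathbb E|L|\log(6/\epsilon)$.

For general $n$, let $F_i=(T_1^{i-1},E_1^{i-1},V_{i+1}^n)$. Telescoping $\mathsf H(T_1^i,V_{i+1}^n|E_1^i)$ over $i$ gives
$$\mathsf H(V)-\mathsf H(T|E)=\sum_i\bigl[\mathsf H(V_i|F_i)-\mathsf H(T_i|F_i,E_i)\bigr].$$
The pair $(E_i,B_i)$ is independent of $(F_i,V_i,L_i)$, so the scalar bound applies given $F_i$. Summing over $i$ proves Part 1.

*Part 2.* For any $g$, any $i$, and $|l|\le m$, the Cauchy–Schwarz inequality gives $\sqrt{g(s+le_i)}\le\sqrt{g(s)}+\sqrt{F(s)}$, where
$$F(s)=m\sum_{i=1}^n\sum_{j=-m}^{m-1}\Bigl(\sqrt{g(s+(j+1)e_i)}-\sqrt{g(s+je_i)}\Bigr)^2.$$
By Minkowski's inequality,
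$$\sum_s\max_{i,\,|l|\le m}g(s+le_i)\le\Bigl(1+\sqrt{2m^2\textstyle\sum_i\mathcal E_i(g)}\Bigr)^2. \tag{7}$$

For $\mathcal I\subseteq\{1,\dots,n\}$, put $B_{\mathcal I}=\sum_{i\in\mathcal I}B_ie_i$. Let $g_{\mathcal I}$ and $H_{\mathcal I}$ be the law and entropy of $W+B_{\mathcal I}$. By (1) and (7),
$$\mathsf H(V)-H_{\mathcal I}\le\mathsf H(V+B_{\mathcal I})-H_{\mathcal I}\le2\log\Bigl(1+\sqrt{2m^2\textstyle\sum_i\mathcal E_i(g_{\mathcal I})}\Bigr). \tag{8}$$
Now let $\mathcal I$ contain each index independently with probability $t$, and put $r(t)=\mathsf H(V)-\mathbb E[H_{\mathcal I}]$. Differentiating this polynomial and using (6),
$$-r'(t)=\sum_i\mathbb E\bigl[H_{\mathcal I\cup\{i\}}-H_{\mathcal I\setminus\{i\}}\bigr]\ge\frac14\sum_i\mathbb E\,\mathcal E_i(g_{\mathcal I\setminus\{i\}})\ge\frac14\sum_i\mathbb E\,\mathcal E_i(g_{\mathcal I}).$$
The last step holds because $\mathcal E_i$ is convex and translation invariant. Averaging (8) with Jensen's inequality gives $r\le2\log(1+\sqrt{-8m^2r'})$. Since $r(\epsilon)=\mathsf H(V)-\mathsf H(T|E)$, Lemma 1 proves Part 2. ∎

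We now reduce the DPC to Lemma 2. Fix $P_{U,X|S}$ with $U$ finite-valued.

*Step 1: Splitting the noise.* Write $Z=Z'+Z''$, with independent parts of variance $1/2$ per coordinate. We extract a Bernoulli part from $Z'$, as in [12]. Let $\varphi$ be the $\mathcal N(0,1/2)$ density and $\mu(z)=\min\{\varphi(z),\varphi(z+\delta)\}$. Then $\int\mu=\epsilon$ and $\varphi(z)\ge\frac12\mu(z)+\frac12\mu(z-\delta)$. Hence we may write
$$Z_i'=\Xi_i+\delta E_iB_i,$$
where $E_i\sim{\rm Bern}(\epsilon)$, and $B_i$ is a fair bit independent of $(\Xi_i,E_i)$.

*Step 2: Splitting the input.* Write $S=\delta\bar S$ and $X=\delta L+X''$, where $L=\lfloor X/\delta\rfloor$. Define
$$W_i=\min\{\bar S_i+L_i,\mathsf N-1\},\qquad O=\bar S+L-W,\qquad T_i=W_i+E_iB_i.$$
Then $Y=\delta(T+O)+\Xi+(X''+Z'')$. Reveal $(\Xi,E,T)$, then $O$, and then $X''+Z''$ to the receiver. The chain rule gives
$$\mathsf I(U;Y)\le\mathsf I(U;T|E)+\mathsf H(O|T)+\mathbb E\|X''\|^2, \tag{9}$$
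where we used $\mathsf h(X''+Z'')-\mathsf h(Z'')\le\mathbb E\|X''\|^2$.

The overflow $O$ is a nonnegative integer vector with sum at most $m$. It is supported on the coordinates with $T_i\ge\mathsf N-1$. Let $\nu$ be the number of these coordinates. Each of them has $L_i>0$ or $\bar S_i\ge\mathsf N-2$. Consequently:

- For $\mathcal T_{n,\mathsf A}$, we have $\|X''\|^2\le\delta\mathsf A$ and $\mathbb E\nu\le m+2n/\mathsf N$. Thus $\mathsf H(O|T)\le\mathbb E\log\binom{\nu+m}{m}\le(2m+2n/\mathsf N)\log2$.
- For $\mathcal P_{n,\mathsf A}$, we have $\|X''\|^2\le\delta^2$ and $\mathbb E\nu\le1+2n/\mathsf N$. Thus $\mathsf H(O|T)\le\mathbb E\log(1+m\nu)\le\log(1+m+2mn/\mathsf N)$.

*Step 3: Unfolding the grid onto a cycle.* Independently for each $i$, with probability $1/2$, replace $(\bar S_i,W_i,B_i)$ by $(-1-\bar S_i,-1-W_i,1-B_i)$. Call the result $(\tilde S,\tilde W,\tilde B)$, read modulo $2\mathsf N$, and let $\tilde T_i=\tilde W_i+E_i\tilde B_i$.

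Then $\tilde S$ is uniform on $\mathbb Z_{2\mathsf N}^n$, and $\mathsf I(U;\tilde S)=\mathsf I(U;S)$. The bits $\tilde B_i$ are fair and independent of $(U,\tilde S,\tilde W,E)$. If $E_i=0$, then $\tilde T_i\in\{T_i,-1-T_i\}$ with $0\le T_i<\mathsf N$. If $E_i=1$, then $\tilde T_i=\pm T_i$ with $0\le T_i\le\mathsf N$. So $(\tilde T,E)$ determines $T$. Since $\mathsf H(\tilde T|E)\le\mathsf H(\tilde S)$,
$$\mathsf I(U;T|E)-\mathsf I(U;S)\le\mathsf H(\tilde S|U)-\mathsf H(\tilde T|U,E).$$
The displacement $\tilde W_i-\tilde S_i=\pm(W_i-\bar S_i)$ has magnitude at most $L_i$, so Lemma 2 applies given $U$. Substituting its two bounds into (9) proves the theorem. ∎

## Appendix C: Proof of Theorem 4

*1) The set $\mathcal T_{n,\mathsf A}$.* For an admissible pair, let $\hat Y=V+X+Z$ and $F_i=(\hat Y_1^{i-1},V_{i+1}^n)$. The entropies $\mathsf h(\hat Y_1^i,V_{i+1}^n)$ are finite, because second moments are finite and they are at least $\mathsf h(Z_1^i)+\mathsf h(V_{i+1}^n)$. Telescoping them and applying (3) given $F_i$,
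$$\mathsf R(V,X)=\sum_i\bigl[\mathsf h(V_i|F_i)-\mathsf h(\hat Y_i|F_i)\bigr]\le\kappa\sum_i\mathbb E[X_i]\le\kappa\mathsf A.$$
Here we also used that a scalar pair with $X=0$ has $\mathsf R\le0$.

*2) The set $\mathcal P_{n,\mathsf A}$.* Let $W_t=V+X+\sqrt tZ$ have density $g$, and put $r(t)=\mathsf h(V)-\mathsf h(W_t)$. By de Bruijn's identity [13], $r'=-\mathsf J(W_t)/2$. For $x\in\mathcal P_{n,\mathsf A}$, we have $\sqrt{g(s+x)}\le\sqrt{g(s)}+\sqrt{F(s)}$, where
$$F(s)=\mathsf A\sum_i\int_0^{\mathsf A}(\partial_i\sqrt g)^2(s+ye_i)\,dy,\qquad\int F=\frac{\mathsf A^2}{4}\mathsf J(W_t).$$
By (1) and Minkowski's inequality,
$$r(t)\le\mathsf h(V+\sqrt tZ)-\mathsf h(W_t)\le\log\int\max_xg(s+x)\,ds\le2\log\Bigl(1+\sqrt{-\mathsf A^2r'(t)/2}\Bigr).$$
Lemma 1 with $t_0=1$ gives the claim.

*3) Lower bound on $\kappa$.* Let $q$ be the $\mathcal N(0,25/9)$ density. Put $x(s)=[-7/6-s]^+$ and $f(s)=e^{-0.42x(s)}q(s+x(s))$. Then
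$$\int f=\Phi(0.7)+\phi(0.7)/0.7>1.204.$$
Let $V$ have density proportional to $f$ on $[-b,b]$, and let $X=x(V)$. We have
$$\mathsf h(V+X+Z)\le-\mathbb E\log q(V+X+Z)=-\mathbb E\log q(V+X)+0.18.$$
Equality in (1) now gives $\mathsf R(V,X)-0.42\,\mathbb E[X]\ge\log\int_{-b}^bf-0.18$. This is positive for large $b$, since $\log1.204>0.185$.

*4) Upper bound on $\kappa$.* Put $\theta=\sqrt{4\log2-2}$, and take a pair as in (3). Let $q$ be the density of $V+X+Z$, and define
$$u(t,y)=\mathbb E\log q(y+\sqrt tZ),\qquad p=\partial_yu,\qquad z=[p/\theta-1]^+.$$
Then $\partial_tu=\frac12\partial_y^2u$. Since $V+X$ is bounded, each $y$-derivative of $u+y^2/2$ of positive order is bounded on $[0,1]\times\mathbb R$. This justifies the differentiations and integrations by parts below. Primes denote $y$-derivatives.

Let $G=e^{u(1,\cdot)}$, so that $\mathsf h(V+X+Z)=-\mathbb E\log G(V+X)$. For every $x\ge0$,
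$$e^{-\theta x}G(s+x)\le G(s)+\int_0^\infty e^{-\theta y}[G'-\theta G]^+(s+y)\,dy.$$
Integrating the right side over $s$ and using (1),
$$\mathsf R(V,X)-\theta\,\mathbb E[X]\le\log\int e^u(1+z)\,dy\,\Big|_{t=1}. \tag{10}$$

For a smooth convex $\psi$ with bounded first and second derivatives, let $\Psi(p)=\int_0^p(\psi(a)-a\psi'(a))\,da$. Two integrations by parts give
$$\frac{d}{dt}\int e^u\psi(p)=\frac12\int e^u\bigl[\Psi'(p)\,p'-\psi''(p)\,(p')^2\bigr]\le-\frac12\int e^up\,\Psi(p).$$
First take $\psi=1$. Then take mollifications of $[a/\theta-1]^+$, for which $\Psi(p)\to-\theta z$, and pass to the limit in the time-integrated inequality. Both integrals below are Lipschitz in $t$, and for almost every $t$ we obtain
$$\frac d{dt}\int e^u=-\frac12\int e^up^2,\qquad\frac d{dt}\int e^uz\le\frac\theta2\int e^upz.$$

Let $\beta(0)=0$ and $\dot\beta=\frac{\theta^2}{2}(1+\sqrt{1-\beta})^2$. Since
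$$\int_0^1\frac{d\beta}{(1+\sqrt{1-\beta})^2}=2\log2-1=\frac{\theta^2}{2},$$
we have $\beta(1)=1$. Also,
$$\frac d{dt}\int e^u(1+\beta z)\le\int e^u\Bigl[\dot\beta z-\frac{p^2}2+\frac{\beta\theta pz}2\Bigr].$$
The bracket is nonpositive where $z=0$. Where $z>0$, we have $p=\theta(1+z)$, and the bracket equals
$$\dot\beta z-\frac{\theta^2}2(1+z)\bigl(1+(1-\beta)z\bigr)=-\frac{\theta^2}{2}\bigl(1-z\sqrt{1-\beta}\bigr)^2\le0.$$
The integral in (10) is therefore at most $\int q=1$. Hence $\kappa\le\theta$. ∎

## Appendix D: Proof of Theorem 5

In Scheme 1, the $M$ translates of the cube have disjoint interiors, so $\mathsf h(V)=\mathsf h(W)+\log M$. Convolution does not increase Fisher information, so de Bruijn's identity gives $\mathsf h(W+Z)-\mathsf h(W)\le\mathsf J(W)/2=2\pi^2k/d^2$. By Theorem 1,
$$\mathsf C_*(\mathcal K)\ge\log M-2\pi^2k/d^2. \tag{11}$$

Let $k$ be the largest index with $d_k^2\ge2\pi^2k$, or $k=0$ if there is none. For $k\ge1$, the points $x_0,\dots,x_k$ are $d_k$-separated in $\ell_\infty$. Thus (11) gives $k+1\le e^{\mathsf C_*+1}$, which also holds when $k=0$.

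Next, take a maximal $2\pi$-separated subset of $\Pi_k\mathcal K$, with $M$ points. By (11), $\log M\le\mathsf C_*+k/2$. Every input is within $2\pi$ of one of these points in each coordinate. Conditioning on that point gives
$$\mathsf C_0(\Pi_k\mathcal K)\le\log M+\frac k2\log(1+4\pi^2).$$
Since $d_{k+1}^2<2\pi^2(k+1)$, inequality (4) yields
$$\mathsf C_0\le\mathsf C_*+12.23(k+1)\le(e^{-1}+12.23e)\,e^{\mathsf C_*}\le34\,e^{\mathsf C_*}.\qquad∎$$

## Appendix E: Proof of Theorem 6

Choose the scalar pair and $\gamma$ so that $\rho=\mathsf R(V,X)>0$ and $\rho/\gamma>\kappa-\eta$. All $o(\cdot)$ and $O(\cdot)$ terms below depend only on this choice.

In (5), $\sum_jX_j'\le\gamma k\le d_k$. Hence $\hat X$ is a convex combination of $x_0,\dots,x_k$ and lies in $\mathcal K$. By triangularity, $\hat V_j-V_j$ is a function of $X_{j+1}^k$. Therefore
$$\mathsf h(\hat V)\ge\sum_j\mathsf h\bigl(\hat V_j\,\big|\,V_{j+1}^k,X_{j+1}^k\bigr)=k\,\mathsf h(V).$$

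The indicator in (5) is independent of $(V_j,X_j,Z_j)$. By the law of large numbers, the probability $\pi_j$ that it vanishes tends to zero as $k\to\infty$, uniformly in $j$. With $\mathsf H_2$ the binary entropy function,
$$\mathsf h(V_j+X_j'+Z_j)\le\mathsf H_2(\pi_j)+(1-\pi_j)\mathsf h(V+X+Z)+\pi_j\mathsf h(V+Z).$$
Since $\hat V+\hat X=V_1^k+X'$, subadditivity and Theorem 1 give
$$\mathsf C_*(\mathcal K)\ge k\rho-o(k). \tag{12}$$

For $k\ge1$, a second admissible pair is $(-\check X,\check X)$, with $\check X$ uniform on the convex hull of $x_0,\dots,x_k$. It gives
$$\mathsf C_*(\mathcal K)\ge\sum_{j\le k}\log d_j-\log k!-\frac k2\log(2\pi e).$$
On the other hand, the $j$th input coordinate is bounded by $d_j$, and $d_j\ge\gamma$ for $j\le k$. Thus
$$\mathsf C_0(\Pi_k\mathcal K)\le\frac12\sum_{j\le k}\log(1+d_j^2)\le\sum_{j\le k}\log d_j+O(k).$$
Combining these two bounds with (4) and $d_{k+1}<\gamma(k+1)$, we obtain for every $k\ge0$
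$$\mathsf C_0\le\mathsf C_*+\log k!+O(k)+\frac{\gamma^2(k+1)^2}2. \tag{13}$$

By (12) and (13), a bound on $\mathsf C_*$ implies a bound on $\mathsf C_0$ that does not depend on $\mathcal K$. So $\mathsf C_*\to\infty$ uniformly as $\mathsf C_0\to\infty$. Then (12) gives $k\le(1+o(1))\mathsf C_*/\rho$, and (13) becomes $2\mathsf C_0\le(1+o(1))(\gamma/\rho)^2\mathsf C_*^2$. ∎

## Appendix F: Proof of Theorem 7

Translate the constraint set and rescale $\mathbf H$ so that $\mathcal K=\mathbf H[-1,1]^{n_t}$. Let $\xi$ be any input on the cube, and put $\mathbf\Sigma=\mathbb E[\xi\xi^\top]$. Let $\sqrt{\lambda_1},\dots,\sqrt{\lambda_r}$ be the nonzero singular values of $\mathbf H\mathbf\Sigma^{1/2}$. Then
$$\mathsf I(\xi;\mathbf H\xi+Z)\le\frac12\sum_j\log(1+\lambda_j). \tag{14}$$

We may assume $r\ge1$. Collect the corresponding left and right singular vectors in $\mathbf U$ and $\mathbf W$, and put $\mathbf L=\mathbf\Sigma^{1/2}\mathbf W$. The rows of $\mathbf L$ have norm at most one, because $\Sigma_{ii}\le1$. For $\mathbf D=\operatorname{diag}(b_j)$ with $b_j>0$, put $\mathbf G=\mathbf D\mathbf U^\top\mathbf H$. Then $\mathbf G\mathbf L=\operatorname{diag}(b_j\sqrt{\lambda_j})$.

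Apply Scheme 3 to the projection $\mathbf U^\top\mathcal K$, with $q$ the $\mathcal N(0,\mathbf D^{-2})$ density. We use $\mathsf h(V+X+Z)\le-\mathbb E\log q(V+X+Z)$ and equality in (1), and let the ball grow. With $\mathcal Z=\mathbf G[-1,1]^{n_t}$, this gives
$$\mathsf C_*(\mathcal K)\ge\log\Omega-\frac12\sum_jb_j^2,\qquad\Omega=(2\pi)^{-r/2}\int e^{-\operatorname{dist}(y,\mathcal Z)^2/2}\,dy.$$

Hadwiger's formula for the Wills functional [14] states that $\Omega=\sum_{j=0}^r(2\pi)^{-j/2}\mathrm v_j(\mathcal Z)$, where $\mathrm v_j$ is the $j$th intrinsic volume. Mourtada [15, Theorem 2.1] uses the same formula in universal coding. For a zonotope [16, Sec. 5.3],
$$\mathrm v_j(\mathcal Z)=2^j\sum_{|\mathcal I|=j}\sqrt{\det(\mathbf G_{\mathcal I}^\top\mathbf G_{\mathcal I})},$$
where $\mathbf G_{\mathcal I}$ consists of the columns indexed by $\mathcal I$. By the Cauchy–Binet formula and the Cauchy–Schwarz and Hadamard inequalities, each square root is at least the principal minor $\det(\mathbf L\mathbf G)_{\mathcal I,\mathcal I}$. Summing over $\mathcal I$,
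$$\Omega\ge\det\bigl(\mathbf I+\sqrt{2/\pi}\,\mathbf L\mathbf G\bigr)=\det\bigl(\mathbf I+\sqrt{2/\pi}\,\mathbf G\mathbf L\bigr)=\prod_j\bigl(1+b_j\sqrt{2\lambda_j/\pi}\bigr).$$
Hence $\mathsf C_*\ge\sum_jg(\lambda_j)$, where
$$g(\lambda)=\max_{b\ge0}\Bigl\{\log\bigl(1+b\sqrt{2\lambda/\pi}\bigr)-\frac{b^2}2\Bigr\}.$$

At the maximizer, $y=1+b\sqrt{2\lambda/\pi}$ satisfies $y(y-1)=2\lambda/\pi$, and $g'(\lambda)=1/(\pi y^2)$. Therefore
$$2(1+\lambda)g'(\lambda)=1-\frac1y+\frac2{\pi y^2}\ge1-\frac\pi8.$$
Since $g(0)=0$, we get $g(\lambda)\ge(1-\pi/8)\cdot\frac12\log(1+\lambda)$. Comparing with (14) and taking the supremum over $\xi$ completes the proof. ∎
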